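# SHARP ERROR BOUNDS FOR INEXACT ACTIVE-SET SUBPROBLEM SOLVES IN POISSON CONTROL ON THE SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact primal-dual active-set method can certify that a bound is violated if it knows a bound on the inverse of a principal submatrix of the reduced Hessian. We ask how large this bound must be in order to serve for every active set. We answer the question for the five-point discretization of distributed Poisson control on the unit square, with mesh size $h$ and regularization parameter $\beta\le1$. In the $p$-norm, $1\le p\le\infty$, a constant multiple of $\beta^{-1-|1-2/p|/3}$ suffices on every mesh, and this order is necessary whenever $h^2\le\beta$. In that range the maximum-norm constant has order $\beta^{-4/3}$, whereas the inverse of the full reduced Hessian has order $\beta^{-1}$ and the usual regularity argument gives $\beta^{-3/2}$. In the same range, we obtain the exact order of the Lipschitz constant of the optimal control as a function of the reference control. The upper bound rests on a new estimate for a planar biharmonic equation with an arbitrary bounded nonnegative potential.

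**Key words.** primal-dual active-set methods, inexact subproblem solves, optimal control, error bounds, Lipschitz stability, biharmonic equation

**AMS subject classifications.** 49M15, 49K40, 65K15, 35J40, 15A60

## 1. Introduction.

Each iteration of a primal-dual active-set (PDAS) method [4] fixes some variables at their bounds and solves a linear system for the others. The matrix of this system is a principal submatrix $R_{\mathcal{II}}$ of the reduced Hessian $R$. Curtis and Han [2] showed that the system need not be solved exactly. If $\gamma\ge\|R_{\mathcal{II}}^{-1}\|_1$, then any variable that exceeds its bound by more than $\gamma$ times the maximum norm of the residual also exceeds it in the exact solution. They propose a procedure for computing such a $\gamma$ when $R_{\mathcal{II}}$ is an $H$-matrix. They also propose an algorithm that increases $\gamma$ dynamically, whose analysis rests on the threshold

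$$\bar\gamma_p:=\max_{\mathcal I\neq\emptyset}\|R_{\mathcal{II}}^{-1}\|_p;\tag{1}$$

see [2, eq. (17)]. A $3\times3$ example [2, Example 9] shows that $\bar\gamma_1$ can exceed $\|R^{-1}\|_1$, in that instance by about three percent.

In this paper, we ask how large $\bar\gamma_p$ is for the distributed control problem on which those algorithms were tested. There $R=\beta I+L^{-2}$, where $L$ is the discrete Dirichlet Laplacian on the unit square with mesh size $h$. For $h^2\le\beta\le1$, we prove that

$$\bar\gamma_p\asymp\beta^{-1-\frac13|1-\frac2p|}\qquad\text{and}\qquad\|R^{-1}\|_p\asymp\beta^{-1}.$$

The upper bound on $\bar\gamma_p$ holds on every mesh. Thus, the effect seen in the $3\times3$ example is unbounded on this standard problem. An inactive set of worst possible order consists of a boundary strip of width $\beta^{1/3}$ together with a set of area about $\beta$ outside the strip.

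Constants related to (1) appear in error and perturbation bounds for linear complementarity problems [1, 6], where explicit maximum-norm estimates are available for $M$- and $H$-matrices. Our $R$ is neither when $\beta$ and $h$ are small. Schmelzer and Stoll [13] control inexact solves through a margin that depends on the exact trajectory. Maximum-norm stability and error estimates for control-constrained problems are classical [5, 8], and the dependence on $\beta$ has been studied in Hilbert space norms [3]. The usual route to the maximum norm is an $L^2$ estimate followed by elliptic regularity. It gives $\bar\gamma_\infty=\mathcal O(\beta^{-3/2})$, which is the best mesh-independent bound previously known to us.

The difficulty is that the inactive set is arbitrary and the underlying equation has order four. The biharmonic estimates of Pipher and Verchota [11] and of Mayboroda and Maz'ya [7] concern Dirichlet problems, in which both the function and its gradient are prescribed. A thin inactive set does little to constrain the gradient, and this is the source of the exponent $4/3$. We start from Miranda's observation [9] that $|\nabla y|^2-y\Delta y$ is subharmonic when $y$ is biharmonic in the plane. We then need to estimate $\Delta y$ by the trace-free Hessian in an $L^1$ setting, where the general inequality is false [10]. Lemma 6 supplies a substitute for test functions that are functions of $y$ itself.

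In section 2, we state the problem and the main theorem. Section 3 proves the continuous estimate, and section 4 treats the discretization. Section 5 gives consequences for inexact PDAS methods and for stability, and section 6 concludes.

*Notation.* Index sets as subscripts denote subvectors and submatrices. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $e$ for the vector of ones, $e_q$ for a unit vector, $a_+=\max\{a,0\}$, and $1_S$ for the indicator of $S$.

## 2. Fundamentals.

Let $\Omega=(0,1)^2$ and $h=1/N$ for an integer $N\ge2$. Vectors are indexed by the nodes $z=(z_1,z_2)\in h\mathbb Z^2\cap\Omega$, and $L$ is the five-point discretization of $-\Delta$ with zero boundary values. After eliminating the state and removing a factor $h^2$, problem (18) of [2] reads

$$\text{(QP)}\qquad\min_u\ \tfrac12\|L^{-1}u-\bar y\|_2^2+\tfrac\beta2\|u-\bar u\|_2^2\quad\text{s.t.}\quad u\le b.$$

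The gradient of the objective is $Ru-d$, where

$$R:=\beta I+L^{-2}\quad\text{and}\quad d:=L^{-1}\bar y+\beta\bar u.\tag{2}$$

A partition $(\mathcal A,\mathcal I)$ of the nodes determines a *subspace solution* $(u,\mu)$ through $u_{\mathcal A}=b_{\mathcal A}$, $\mu_{\mathcal I}=0$, and $Ru-d+\mu=0$. An *inexact subspace solution* $(\tilde u,\tilde\mu)$ satisfies the same equations, except that it leaves a reduced residual $r=[R\tilde u-d]_{\mathcal I}$. Consequently,

$$\tilde u_{\mathcal I}-u_{\mathcal I}=R_{\mathcal{II}}^{-1}r\quad\text{and}\quad\tilde\mu_{\mathcal A}-\mu_{\mathcal A}=-R_{\mathcal{AI}}R_{\mathcal{II}}^{-1}r.\tag{3}$$

By symmetry, $\bar\gamma_p=\bar\gamma_{p'}$ for conjugate exponents. In particular, $\bar\gamma_1=\bar\gamma_\infty$.

We first record what positive definiteness alone implies.

**PROPOSITION 1.** *Every symmetric positive definite $R\in\mathbb R^{n\times n}$ with $n\ge2$ satisfies $\bar\gamma_1\le\frac12(1+\sqrt{n-1})\|R^{-1}\|_1$. The factor is the best possible for each $n$.*

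*Proof.* Let $\lambda=\|R^{-1}\|_2\le\|R^{-1}\|_1$. Eigenvalue interlacing gives $\|R_{\mathcal{II}}^{-1}-\frac\lambda2I\|_2\le\frac\lambda2$, so $\|R_{\mathcal{II}}^{-1}\|_1\le\frac\lambda2(1+\sqrt{|\mathcal I|})$. This handles $|\mathcal I|\le n-1$, and the remaining case is trivial.

For sharpness, choose a unit vector $w\in\mathbb R^{n-1}$ with $(I-2ww^T)e_1=e/\sqrt{n-1}$. (For $n=2$ there is nothing to prove.) Let

$$R^{-1}=\begin{bmatrix}I&\delta w\\ \delta w^T&\delta^2(1+\delta)\end{bmatrix}\quad\text{and}\quad\mathcal I=\{1,\dots,n-1\}.$$

As $\delta\downarrow0$, we have $\|R^{-1}\|_1\to1$ and $R_{\mathcal{II}}^{-1}\to I-ww^T$. The first column of this limit has $1$-norm $\frac12(1+\sqrt{n-1})$. □

For (QP), this bound deteriorates as the mesh is refined. Our main result gives the mesh-independent order.

**THEOREM 2.** *Let $R$ be given by* (2)*, let $0<\beta\le1$, and let $1\le p\le\infty$. Then the following hold.*

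(i) *For every $h$, $\bar\gamma_p\le C\beta^{-1-|1-2/p|/3}$.*

(ii) *If $h^2\le\beta$, then $\bar\gamma_p\ge c\beta^{-1-|1-2/p|/3}$.*

(iii) *If $h^2\le\beta$, then $\|R^{-1}\|_p\asymp\beta^{-1}$.*

We close this section with some facts about $L$. Let $\langle u,v\rangle_h=h^2u^Tv$, with norm $\|\cdot\|_h$. The vectors $\phi_{jk}(z)=2\sin(j\pi z_1)\sin(k\pi z_2)$, $1\le j,k<N$, form an orthonormal eigenbasis of $L$. With $\xi=\pi(j,k)$, the eigenvalues are

$$\lambda(\xi)=\frac4{h^2}\Big(\sin^2\frac{h\xi_1}2+\sin^2\frac{h\xi_2}2\Big),\qquad\frac4{\pi^2}|\xi|^2\le\lambda(\xi)\le|\xi|^2.\tag{4}$$

Since $|\phi_{jk}(z)|\le2\pi kz_2$ and $\sum_{j,k\ge1}k(j^2+k^2)^{-2}<\infty$, the eigenvector expansion gives

$$\big|[L^{-2}]_{zq}\big|\le Ch^2z_2\le Ch^2\quad\text{for all nodes }z,q.\tag{5}$$

The entries of $R$ are nonnegative, so its comparison matrix is $2\operatorname{diag}(R)-R$. By (4) and (5), this matrix has a negative eigenvalue when $\beta$ and $h$ are small. In that case $R$ is not an $H$-matrix.

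Finally, let $\|r\|_\infty\le1$ and let $u$ be $R_{\mathcal{II}}^{-1}r$ extended by zero. Then $\beta\|u\|_h^2+\|L^{-1}u\|_h^2\le\|u\|_h$, whence

$$\|u\|_h\le\beta^{-1}\quad\text{and}\quad\|L^{-1}u\|_h\le\beta^{-1/2}.\tag{6}$$

Combining (6) with $\|L^{-2}u\|_\infty\le C\|L^{-1}u\|_h$ gives the standard bound $\bar\gamma_\infty\le C\beta^{-3/2}$.

## 3. A bound for the continuous subproblem.

We extend functions on $\Omega$ to the torus $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$ by odd reflection in each variable. Coefficients and sets are reflected evenly. In this section, unmarked integrals, norms, and measures of sets refer to the normalized measure on $\mathbb T$.

The continuous form of the reduced system is

$$\beta\Delta^2y=V(f-y),\qquad0\le V\le1,\quad|f|\le1.\tag{7}$$

Here $V$ stands for the indicator of the inactive set, $f$ for the residual, and $\Delta^2y$ for the error in the control. Multiplying (7) by $y$ gives an inequality in which $V$ and $f$ no longer appear:

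$$\beta\,y\Delta^2y\le|y|\,1_{\{|y|<1\}}\quad\text{a.e.}\tag{8}$$

**THEOREM 3.** *Let $\beta>0$. Suppose that $y$ is odd in each variable, belongs to $W^{4,q}(\mathbb T)$ for every $q<\infty$, and satisfies* (8)*. Then $\|y\|_\infty+\|\nabla y\|_2\le C\beta^{-1/3}$.*

### 3.1. Miranda's function and a normalization.

With subscripts on $y$ denoting derivatives, put

$$P:=|\nabla y|^2-y\Delta y\quad\text{and}\quad T:=y_{11}-y_{22}+2iy_{12}.$$

Direct differentiation gives

$$\Delta P=|T|^2-y\Delta^2y,\qquad\tfrac12\Delta(y^2)=2|\nabla y|^2-P,\qquad\Delta\log|y|=-P/y^2,\tag{9}$$

the last identity holding where $y\ne0$. The first is Miranda's identity. It uses the relation $2|\nabla^2y|^2-(\Delta y)^2=|T|^2$, which is special to the plane.

Define $t\ge0$ by

$$t^2:=\sup_{k>0}\,k\,|\{P>k\}|^{1/2}.$$

This is finite because $P$ is bounded. If $t=0$, then $2\int|\nabla y|^2=\int P\le0$, so $y=0$. Otherwise, for the rest of this section we replace $y$ by $y/t$ and redefine $P$ and $T$ accordingly. With $\varepsilon:=1/t$ and $\kappa:=1/(\beta t^3)$, we then have

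$$\sup_{k>0}k\,|\{P>k\}|^{1/2}=1\quad\text{and}\quad-\Delta P+|T|^2\le\kappa\,\varepsilon^{-2}|y|\,1_{\{|y|<\varepsilon\}}.\tag{10}$$

The first relation bounds $P_+$ in $L^{3/2}$. Moreover, $y^2$ vanishes on $\partial\Omega$ and satisfies $-\Delta(y^2)\le2P_+$, and the Green function of $\Omega$ is bounded in $L^3$ uniformly in its pole. Hence, for an absolute constant $C_0\ge1$,

$$\|P_+\|_{3/2}\le C_0,\qquad\|y\|_\infty\le C_0,\qquad\|\nabla y\|_2\le C_0.\tag{11}$$

To prove Theorem 3, it therefore suffices to show that $\kappa\ge c$.

### 3.2. Estimating $\Delta y$ against functions of $y$.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. Let $B$ be the periodic Beurling transform, that is, the Fourier multiplier $\bar\xi/\xi$ with value zero at $\xi=0$. It is a contraction on $L^2$, and it satisfies $B\bar\partial=\partial$ and $\int wBg=\int gBw$.

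**LEMMA 4.** *For every Lipschitz $\chi\ge0$ and every bounded measurable $w$ on $\mathbb T$,*

$$\Big|\int\chi w\,\Delta y\Big|\le\int\chi|T||Bw|+\int\big(|Bw|+|w|\big)|\nabla\chi||\nabla y|.$$

*Proof.* The function $X=4\chi\bar\partial y$ satisfies $\bar\partial X=\chi T+4\bar\partial\chi\,\bar\partial y$ and $\partial X=\chi\Delta y+4\partial\chi\,\bar\partial y$. Substitute these expressions into $\int w\,\partial X=\int(Bw)\,\bar\partial X$. □

We will control $|\nabla\chi||\nabla y|$ only in $L^1$, so we need pointwise bounds on $Bw$. Regard periodic functions as functions on the plane. Let $D_j(z)$ be the disk of radius $2^{-j}$ about $z$, and define

$$\operatorname{osc}_j(w,z):=\inf_{\alpha\in\mathbb R}\ \operatorname*{mean}_{D_j(z)}|w-\alpha|,\qquad\operatorname{Osc}(w,z):=\sum_{j\ge0}\operatorname{osc}_j(w,z).$$

Almost everywhere, $Bw$ is a principal-value convolution whose kernel on the period cell is $-1/(\pi\zeta^2)$ plus a bounded function; see [14] for the a.e. convergence of such integrals. The singular part has mean zero on annuli about the origin. Summing over dyadic annuli gives

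$$|Bw(z)|\le C\big(\|w\|_\infty+\operatorname{Osc}(w,z)\big)\quad\text{for a.e. }z.\tag{12}$$

For $0<a\le C_0$, put

$$\ell(a):=1+\log(C_0/a)\quad\text{and}\quad w_a:=\log\big(\max\{y,a\}/a\big).$$

**LEMMA 5.** *For every $z$ and every $0<a\le C_0$, the following hold.*

(i) *$\operatorname{Osc}(w_a,z)\le C\ell(a)^2$.*

(ii) *If $y(z)=2a$, then $\sum_{j\ge0}\operatorname{mean}_{D_j(z)}1_{\{y\le a\}}\le C\ell(a)^2$.*

*Proof.* We have $0\le w_a\le\ell(a)$. By (9) and Kato's inequality $\Delta v_+\ge1_{\{v>0\}}\Delta v$, the distribution $\nu:=\Delta w_a$ satisfies $\nu\ge-F$, where $F:=P_+/a^2$. Thus, $\nu$ is a measure and $|\nu|\le\nu+2F$.

By Hölder's inequality and (11), the Green potential of $F$ in a disk of radius $\rho\le1$ is at most $C\rho^{2/3}/a^2$. Choose an integer $0\le J\le C\ell(a)$ so that this quantity is at most $\frac12\log2$ for all $\rho\le2^{-J}$.

Let $G$ be the Green function of $D_J(z)$. The Poisson–Jensen formula [12] gives

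$$w_a=H-\int_{D_J(z)}G(\cdot,\zeta)\,d\nu(\zeta),\tag{13}$$

where $H$ is harmonic and has the boundary values of $w_a$. Since $0\le H\le\ell(a)$, evaluating (13) at $z$ shows that

$$\int_{D_J(z)}G(z,\zeta)\,d|\nu|(\zeta)\le\ell(a)+1.\tag{14}$$

We claim that

$$\sum_{j>J}\operatorname{osc}_j\big(G(\cdot,\zeta),z\big)\le C\,G(z,\zeta).\tag{15}$$

By scaling, we may take $z=0$ and $J=0$, so that $2\pi G(x,\zeta)=\log|1-x\bar\zeta|-\log|x-\zeta|$. If $|\zeta|\ge3/4$, then $G(\cdot,\zeta)$ is positive and harmonic for $|x|<3/4$. Its gradient on $|x|\le1/2$ is then at most $CG(0,\zeta)$, which gives (15). If $|\zeta|<3/4$, the first logarithm has bounded gradient, and the second has $\operatorname{osc}_j\le C\min\{1,2^{-j}/|\zeta|\}$. The sum is then at most $C\log(1/|\zeta|)$, which again gives (15).

By (13)–(15) and the interior gradient estimate for $H$, we have $\sum_{j>J}\operatorname{osc}_j(w_a,z)\le C\ell(a)$. Each of the other $J+1$ terms is at most $\ell(a)$. This proves (i).

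For (ii), note that $w_a(z)=\log2$. Applying (13) on concentric smaller disks, and using the choice of $J$, we see that the mean of $w_a$ over $D_j(z)$ is at least $\frac12\log2$ for $j\ge J$. Since $w_a=0$ on $\{y\le a\}$, it follows that

$$\tfrac12\log2\cdot\operatorname*{mean}_{D_j(z)}1_{\{y\le a\}}\le2\operatorname{osc}_j(w_a,z)\quad\text{for }j\ge J.$$

Now apply (i), and bound each of the first $J$ terms by one. □

**LEMMA 6.** *Let $\Psi:\mathbb R\to\mathbb R$ be odd, continuous, and continuously differentiable away from zero. For $i\ge1$, let $a_i=2^{-i}C_0$ and $m_i=\max_{a_i\le s\le2a_i}|s\Psi'(s)|$, and suppose that $\sum_im_i<\infty$. Then, for a.e. $z$,*

$$\big|B[\Psi(y)](z)\big|\le C\sum_{i\ge1}m_i\,\ell\big(\max\{a_i,|y(z)|\}\big)^2.$$

*Proof.* Let $\Psi_i(s):=\Psi(\min\{\max\{s,a_i\},2a_i\})-\Psi(a_i)$. Then $|\Psi_i|\le m_i$, and

$$\Psi(y)=\sum_{i\ge1}\big(\Psi_i(y)-\Psi_i(-y)\big)$$

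with uniform convergence. The function $\Psi_i(y)$ is an $m_i$-Lipschitz function of $w_{a_i}$. Lemma 5 applies to $-y$ as well as to $y$, since both have the same $P$. Hence, part (i) gives

$$\operatorname{Osc}(\Psi_i(\pm y),z)\le Cm_i\ell(a_i)^2.$$

This is the required estimate for the indices with $a_i>|y(z)|/4$.

For the other indices, we may assume by symmetry that $y(z)=2a>0$, so that $2a_i\le a$. Both $\Psi_i(y)$ and $\Psi_i(-y)$ are constant on $\{y>a\}$. Lemma 5(ii) then gives $\operatorname{Osc}(\Psi_i(\pm y),z)\le Cm_i\ell(a)^2$. Summing over $i$ and using (12) completes the proof. □

### 3.3. Proof of Theorem 3.

By (10), there is a level $k$ for which $\theta:=|\{P>k\}|^{1/2}$ satisfies $k\theta\ge1/2$. It follows that

$$k\ge\tfrac12\quad\text{and}\quad|\{P>k/2\}|^{1/2}\le2/k\le4\theta.\tag{16}$$

Define

$$\eta:=\min\{(2P/k-1)_+,1\},\qquad\chi:=\eta^2,\qquad\mathcal E:=\int\eta|\nabla\eta|^2+\int\chi|T|^2.$$

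The function $\chi$ is Lipschitz, and $P\ge1/4$ wherever $\chi>0$. We will bound $\mathcal E$ from below by a constant and from above in terms of $\kappa$. Since $\nabla y=0$ a.e. on $\{y=0\}$, that set is omitted from integrals containing a factor $|\nabla y|$.

*Step 1: A weighted gradient estimate.* Let $\Psi(s)$ be either $s$ or $\operatorname{sign}(s)|s|^{1/2}$. In both cases, Lemma 6 gives $\|B[\Psi(y)]\|_\infty\le C$. By Lemma 4, (11), and the Cauchy–Schwarz inequality,

$$\Big|\int\chi\Psi(y)\Delta y\Big|+\int|\nabla\chi||\nabla y|\le C\mathcal E^{1/2}.\tag{17}$$

For every $C^1$ function $\psi$, integration by parts gives

$$\int\chi\psi'(y)|\nabla y|^2=-\int\chi\psi(y)\Delta y-\int\psi(y)\nabla\chi\cdot\nabla y.\tag{18}$$

Take the increasing function $\psi(s)=s(s^2+\delta^2)^{-1/4}$ and let $\delta\downarrow0$. Fatou's lemma and (17) yield

$$\int\chi|y|^{-1/2}|\nabla y|^2\le C\mathcal E^{1/2}.\tag{19}$$

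Using (19), the bound $|y|\le C_0$, and (17) with $\Psi(s)=s$, we also obtain

$$\int\chi\le4\int\chi P=4\int\chi|\nabla y|^2-4\int\chi y\Delta y\le C\mathcal E^{1/2}.\tag{20}$$

*Step 2: We have $\mathcal E\ge c$.* If $\int\chi>1/2$, this follows from (20). Otherwise, $\chi-\int\chi\ge1/2$ on $\{P>k\}$. The planar Sobolev–Poincaré inequality and (16) then give

$$\tfrac12\theta\le\Big\|\chi-\int\chi\Big\|_2\le C\int|\nabla\chi|\le C\mathcal E^{1/2}|\{P>k/2\}|^{1/2}\le C\mathcal E^{1/2}\theta.$$

Dividing by $\theta>0$ proves the claim.

*Step 3: An upper bound on $\mathcal E$.* Let

$$\psi(s):=\frac{s|s|}{s^2+\varepsilon^2}\quad\text{and}\quad\Psi(s):=\psi(s)+s\psi'(s).$$

Then $|\psi|\le1$, $|\Psi|\le2$, and $\varepsilon^{-2}|s|1_{\{|s|<\varepsilon\}}\le2\psi'(s)$. Test the inequality in (10) with $\chi$, noting that $\nabla\chi\cdot\nabla P=k\eta|\nabla\eta|^2$. Together with (18), this gives

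$$\tfrac12\mathcal E\le2\kappa\int\chi\psi'(y)\le8\kappa\int\chi\psi'(y)P=-8\kappa\Big(\int\chi\Psi(y)\Delta y+\int\psi(y)\nabla\chi\cdot\nabla y\Big).\tag{21}$$

We have $|s\Psi'(s)|\le C\min\{s^2/\varepsilon^2,\varepsilon^2/s^2\}$, so $\sum_im_i\le C$ independently of $\varepsilon$. Lemma 6 therefore gives $|B[\Psi(y)]|\le C\ell(|y|)^2$ a.e. on $\{y\neq0\}$. Also, $\|B[\Psi(y)]\|_2\le2$. Applying Lemma 4 in (21), we find that

$$\mathcal E\le C\kappa\,\mathcal E^{1/2}\Big(1+\Big(\int\eta|\nabla y|^2\ell(|y|)^4\Big)^{1/2}\Big).$$

Since $\ell(s)^8\le Cs^{-1/2}$ on $(0,C_0]$, it follows from (11) and (19) that

$$\int\eta|\nabla y|^2\ell(|y|)^4\le\|\nabla y\|_2\Big(\int\chi|\nabla y|^2\ell(|y|)^8\Big)^{1/2}\le C\mathcal E^{1/4}.$$

Thus, $\mathcal E\le C\kappa(\mathcal E^{1/2}+\mathcal E^{5/8})$. By Step 2, this forces $\kappa\ge c$, that is, $t\le C\beta^{-1/3}$. Undoing the normalization in (11) proves the theorem. □

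## 4. The discretized problem.

We now prove Theorem 2. In this section, integrals are taken over $\Omega$ or over an indicated subset. For even integrands, integrals over $\Omega$ coincide with those of section 3.

### 4.1. The upper bound.

Let $E$ extend a vector to a function that is constant on the square of side $h$ centered at each node and is zero elsewhere in $\Omega$. This map is an isometry from $\|\cdot\|_h$ into $L^2(\Omega)$. Its adjoint $E^*$ takes cell averages, and $\Pi:=EE^*$ is an orthogonal projection. Let $K$ be the square of the inverse Dirichlet Laplacian on $\Omega$, and put $K_h:=E^*KE$.

**LEMMA 7.** *Every vector $g$ satisfies $\|(K_h-L^{-2})g\|_h\le Ch^2\|L^{-1}g\|_h$ and $\langle K_hg,g\rangle_h\le C\|L^{-1}g\|_h^2$.*

*Proof.* After odd reflection, $K_h$ is a convolution on the periodic grid. Thus, $\phi_{jk}$ is an eigenvector of $K_h$. With $\xi=\pi(j,k)$, the eigenvalue is

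$$\sum_{m\in\mathbb Z^2}\frac{\sigma(\xi+2\pi m/h)^2}{|\xi+2\pi m/h|^4},\qquad\text{where}\quad\sigma(\xi)=\prod_{i=1}^2\frac{\sin(h\xi_i/2)}{h\xi_i/2}.$$

The terms with $m\neq0$ sum to $\mathcal O(h^4)$. Both the term $m=0$ and $\lambda(\xi)^{-2}$ equal $|\xi|^{-4}+\mathcal O(h^2|\xi|^{-2})$. By (4) and the bound $h^2\lambda(\xi)\le8$, the eigenvalue therefore differs from $\lambda(\xi)^{-2}$ by at most $Ch^2/\lambda(\xi)$. Both assertions follow. □

**LEMMA 8.** *If $Y\in H^2(\mathbb T)$ and $\|\Delta Y\|_2\le1$, then $\int_\omega|\nabla Y|^2\le C(\int_\omega Y^2)^{1/3}$ for every measurable set $\omega$.*

*Proof.* The norms $\|\nabla^2Y\|_2$ and $\|\nabla Y\|_4$ are bounded by an absolute constant. For $a>0$ and $q\in\{2,4\}$, it follows that

$$\int_{\mathbb T}\frac{a|\nabla Y|^q}{Y^2+a^2}=-\int_{\mathbb T}\arctan(Y/a)\operatorname{div}\big(|\nabla Y|^{q-2}\nabla Y\big)\le C.$$

Let $M=\int_\omega Y^2$. Use the case $q=2$ on $\{|Y|\le a\}$, and use the case $q=4$ with the Cauchy–Schwarz inequality on $\omega\cap\{|Y|>a\}$. This gives $\int_\omega|\nabla Y|^2\le C(a+\sqrt{M/a})$. Now minimize over $a$. □

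*Proof of Theorem* 2(i). We have $\bar\gamma_2\le\beta^{-1}$ and $\bar\gamma_1=\bar\gamma_\infty$. By the Riesz–Thorin theorem, it suffices to prove that $\bar\gamma_\infty\le C\beta^{-4/3}$.

Let $r$ and $u$ be as in (6). If $h\ge\beta^{1/3}$, then $\|u\|_\infty\le\|u\|_h/h\le\beta^{-4/3}$. Hence, we may assume that $h\le\beta^{1/3}$.

Let $\omega$ be the union of the cells centered at nodes of $\mathcal I$. By the Lax–Milgram lemma, the equation

$$\beta\Delta^2y=1_\omega(Er-y)$$

has a solution in $H^2(\mathbb T)$ that is odd in each variable. The right-hand side is bounded, so $y\in W^{4,q}$ for all $q<\infty$. Theorem 3 gives

$$\|y\|_\infty+\|\nabla y\|_2\le C\beta^{-1/3},\tag{22}$$

and testing the equation with $y$ gives $\|y\|_{L^2(\omega)}\le1$. The vector $v:=E^*\Delta^2y$ is therefore supported on $\mathcal I$ and satisfies

$$\|v\|_\infty\le C\beta^{-4/3}\quad\text{and}\quad\|v\|_h\le2/\beta.\tag{23}$$

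It remains to estimate $v-u$. We have $\beta v=r-E^*y$ on $\mathcal I$, as well as $y=K\Delta^2y$ and $\Delta^2y=Ev-\beta^{-1}1_\omega(y-\Pi y)$. Hence, on $\mathcal I$,

$$Rv-r=(L^{-2}-K_h)v+\beta^{-1}E^*K\big[1_\omega(y-\Pi y)\big].$$

Fix $q\in\mathcal I$, let $g$ be $h^{-2}R_{\mathcal{II}}^{-1}e_q$ extended by zero, and put $Y:=KEg$. Pairing the last equation with $g$ gives

$$v_q-u_q=\langle(L^{-2}-K_h)g,v\rangle_h+\frac1\beta\int_\omega(Y-\Pi Y)(y-\Pi y).\tag{24}$$

From $\langle Rg,g\rangle_h=g_q\le\|g\|_h/h$, we obtain

$$\|g\|_h\le\frac1{\beta h}\quad\text{and}\quad\|L^{-1}g\|_h\le\frac1{h\sqrt\beta}.\tag{25}$$

By Lemma 7, (23), and (25), the first term in (24) is at most $Ch\beta^{-3/2}$ in absolute value.

For the second term, Lemma 7 gives $\|\Delta Y\|_2^2=\langle K_hg,g\rangle_h\le C/(\beta h^2)$. On $\mathcal I$, we have $L^{-2}g=h^{-2}e_q-\beta g$. Using Lemma 7 and (25) once more, together with $h^2\le\sqrt\beta$, we find that

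$$\|\Pi Y\|_{L^2(\omega)}\le2/h+Ch/\sqrt\beta\le C/h.$$

Apply Lemma 8 to a constant multiple of $h\sqrt\beta\,Y$, and use the Poincaré inequality on each cell. For $X:=\beta h^2\int_\omega|\nabla Y|^2$, this yields $X^3\le C(\beta+h^2X)$. Hence, $X\le C(\beta^{1/3}+h)\le C\beta^{1/3}$, that is,

$$\|\nabla Y\|_{L^2(\omega)}\le C\beta^{-1/3}/h.$$

By (22) and the cellwise Poincaré inequality, the second term in (24) is bounded in absolute value by

$$C\beta^{-1}h^2\,\|\nabla Y\|_{L^2(\omega)}\|\nabla y\|_2\le Ch\beta^{-5/3}.$$

Therefore, $|v_q-u_q|\le Ch\beta^{-5/3}\le C\beta^{-4/3}$. Together with (23), this completes the proof. □

### 4.2. The lower bound.

*Proof of Theorem* 2(ii). By duality, we may assume that $p\ge2$. Since $\bar\gamma_p\ge1/R_{qq}\ge c$ for any node $q$, we may also assume that $\beta$ is smaller than a suitable absolute constant. Then $w:=\beta^{1/3}$ satisfies $2h\le w\le1/2$.

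Define

$$\mathcal S:=\{z:z_2\le w\},\qquad u^0_z:=\beta^{-1}\sin(\pi z_1)1_{\mathcal S}(z),\qquad y^0:=L^{-2}u^0.$$

The coefficient $\langle u^0,\phi_{jk}\rangle_h$ vanishes for $j\ne1$. For $j=1$, it equals $\beta^{-1}h\sum_{z_2\le w}\sin(k\pi z_2)$. This is at most $\pi k\beta^{-1/3}$ in absolute value, and it is at least $c\beta^{-1/3}$ when $k=1$. Since $\sum_kk^2(1+k^2)^{-2}<\infty$, it follows from (4) that

$$|y^0_z|\le C\beta^{-1/3}z_2\quad\text{and}\quad\|y^0\|_h\ge c\beta^{-1/3}.$$

Consequently, $|y^0|\le C$ on $\mathcal S$, whereas $|y^0_z|\asymp\beta^{-1/3}$ at no fewer than $c/h^2$ nodes. For small $\beta$, these nodes lie outside $\mathcal S$. Choose a set $\mathcal J$ of $\lfloor\beta/h^2\rfloor\ge1$ of them, and let $\mathcal I:=\mathcal S\cup\mathcal J$.

By (5), $\beta I\preceq R_{\mathcal{JJ}}\preceq C\beta I$. Let $u^1$ be $-R_{\mathcal{JJ}}^{-1}y^0_{\mathcal J}$ extended by zero. Then $\|u^1\|_2\asymp\beta^{-4/3}|\mathcal J|^{1/2}$, and so

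$$\|u^1\|_p\ge c\beta^{-4/3}|\mathcal J|^{1/p}\quad\text{and}\quad\|u^1\|_1\le C\beta^{-1/3}h^{-2}.$$

Let $r:=[R(u^0+u^1)]_{\mathcal I}$. By construction, $r$ vanishes on $\mathcal J$. For $z\in\mathcal S$, inequality (5) gives

$$|r_z|\le\beta|u^0_z|+|y^0_z|+Ch^2w\|u^1\|_1\le C.$$

Since $|\mathcal S|\le w/h^2$, we conclude that

$$\|R_{\mathcal{II}}^{-1}\|_p\ge\frac{\|u^1\|_p}{\|r\|_p}\ge c\beta^{-4/3}\Big(\frac{|\mathcal J|}{|\mathcal S|}\Big)^{1/p}\ge c\beta^{-\frac43+\frac2{3p}}.$$

This is the asserted bound for $p\ge2$. □

### 4.3. The full reduced Hessian.

*Proof of Theorem* 2(iii). The largest eigenvalue of $L$ is at least $4/h^2$. Thus, the spectral radius of $R^{-1}$ is at least $1/(\beta+h^4/16)\ge c/\beta$, which gives the lower bound.

For the upper bound, write $\beta R^{-1}=I-(I+\beta L^2)^{-1}$. On odd periodic extensions, $(I+\beta L^2)^{-1}$ is convolution on $h\mathbb Z^2$ with a kernel $k$ whose symbol is $m=(1+\beta\lambda^2)^{-1}$.

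Let $\rho=\beta^{1/4}\ge h$. On $[-\pi/h,\pi/h]^2$, we have $\lambda\asymp|\xi|^2$, $|\nabla\lambda|\le C|\xi|$, and $|\nabla^2\lambda|\le C$. Hence,

$$|m-\rho^{-2}\Delta_\xi m|\le C(1+\rho|\xi|)^{-4}.$$

Parseval's identity gives $\sum_z(1+|z|^2/\rho^2)^2k_z^2\le Ch^2/\rho^2$. Since $\sum_z(1+|z|^2/\rho^2)^{-2}\le C\rho^2/h^2$, the Cauchy–Schwarz inequality gives $\sum_z|k_z|\le C$. Thus, $\|R^{-1}\|_\infty\le C/\beta$, and the other values of $p$ follow by symmetry and interpolation. □

## 5. Consequences.

We first return to the test of Curtis and Han [2, eqs. (9) and (13a)]. With the norms used in their implementation, an inactive index $q$ is declared violated when

$$\tilde u_q-\gamma\|r\|_\infty>b_q.\tag{26}$$

**COROLLARY 9.** *Let $0<\beta\le1$. On every mesh and for every partition, each inexact subspace solution of* (QP) *satisfies*

$$\|\tilde u-u\|_\infty\le C\beta^{-4/3}\|r\|_\infty\quad\text{and}\quad\|\tilde\mu-\mu\|_\infty\le C(\beta+h^2)\beta^{-4/3}\|r\|_\infty.$$

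*In particular, if $\gamma\ge C\beta^{-4/3}$, then* (26) *implies $u_q>b_q$. If $h^2\le\beta$ and $\gamma<c\beta^{-4/3}$, this implication fails for some data, partition, and residual.*

*Proof.* The first estimate follows from (3) and Theorem 2(i).

For the second, let $q\in\mathcal A$ and $\mathcal I'=\mathcal I\cup\{q\}$. Row $q$ of $R_{\mathcal I'\mathcal I'}^{-1}$ is $s^{-1}(-R_{q\mathcal I}R_{\mathcal{II}}^{-1},\,1)$, where $s$ is the Schur complement of $R_{\mathcal{II}}$ in $R_{\mathcal I'\mathcal I'}$. By (5), $0<s\le R_{qq}\le\beta+Ch^2$. Hence, $\|R_{\mathcal{AI}}R_{\mathcal{II}}^{-1}\|_\infty\le(\beta+Ch^2)\bar\gamma_\infty$.

For the last assertion, Theorem 2(ii) provides $\mathcal I$, $r$, and $q$ with $[R_{\mathcal{II}}^{-1}r]_q>\gamma\|r\|_\infty$. Choose $\bar u$ so that $d=Rb$. Then $u=b$, yet (26) holds. □

Thus, when $h^2\le\beta$, the initial value $\gamma=\|R^{-1}\|_1$ discussed in [2, section 3.2] falls short of the universal threshold by a factor of order $\beta^{-1/3}$.

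The same constants govern the sensitivity of the optimal control $u^*$.

**COROLLARY 10.** *Let $h^2\le\beta\le1$, and fix $\bar y$ and $b$. The smallest Lipschitz constant of the map $\bar u\mapsto u^*$ in the $p$-norm is $\beta\bar\gamma_p\asymp\beta^{-|1-2/p|/3}$.*

*Proof.* The map is continuous and piecewise affine. Where $(\mathcal A,\mathcal I)$ is an optimal partition, its linear part is $\beta R_{\mathcal{II}}^{-1}$ bordered by zeros.

It remains to see that every partition is optimal on a nonempty open set of data. Choose $u$ and $\mu$ with $u_{\mathcal A}=b_{\mathcal A}$, $u_{\mathcal I}<b_{\mathcal I}$, $\mu_{\mathcal A}>0$, and $\mu_{\mathcal I}=0$, and choose $\bar u$ so that $d=Ru+\mu$. The strict inequalities persist under small changes of $\bar u$. □

For $p=\infty$, the upper bound $C\beta^{-1/3}$ also holds for the undiscretized problem on $\Omega$ with $\beta\le1$, even under two-sided control bounds. To see this, let $\delta u$ be the change in the optimal control caused by a bounded change $\delta\bar u$ in the reference control, and put $y=K\delta u$. The projection formula for the optimal control gives $\beta\,\delta u=V(\beta\,\delta\bar u-y)$ for some measurable $V$ with $0\le V\le1$. This is (7) up to scaling, so Theorem 3 yields $\|\delta u\|_\infty\le C\beta^{-1/3}\|\delta\bar u\|_\infty$.

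## 6. Conclusion.

For distributed Poisson control on the square, we have determined the order of the constant that converts residuals into errors uniformly over all active sets. The upper bound holds on every mesh. The matching lower bound requires $h^2\le\beta$, which calls for finer meshes than those in the experiments of [2]. We have not computed numerical values for the absolute constants. The results concern the correctness of inexact partition updates and do not, by themselves, imply that a PDAS method terminates.

The proof of Theorem 3 uses the inequality $2|\nabla^2y|^2\ge(\Delta y)^2$, which fails in three dimensions. We do not know whether $4/3$ remains the correct exponent there.
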